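# The Exact Worst-Case Price of Separation for Gaussian Feedback Channels with Memory & Convex Transmission Costs at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian linear channels with memory on past outputs and a quadratic cost, Charalambous, Kourtellaris and Loyka showed that directed information is maximized by a *separated* strategy: a control law driven by past outputs, plus independent innovations. This paper determines how far that decomposition extends to convex costs, when nonlinear control laws and non-Gaussian innovations are allowed.

Consider a stabilizable channel with $q$ inputs and an input matrix of rank $q$. Let the cost be nonnegative and convex, vanish at the origin, and satisfy mild growth conditions. In the limit of small noise, separation loses at most

$$\Delta_q=\log q!+q\log\frac{e\,\omega_q}{2\,\omega_{q-1}}$$

nats per channel use, where $\omega_q$ is the volume of the unit ball of $\mathbb R^q$. For every $q$ this constant is best possible, already for channels of unit memory. It equals one nat for $q=1$ and grows like $\frac q2\log q$. The upper bound rests on a volume inequality for convex bodies, derived from Petty's projection inequality. Examples show that the loss can be arbitrarily large if either convexity or the small noise condition is dropped.

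## I. Introduction

The Finite Transmission Feedback Information (FTFI) capacity of a channel with inputs $A_i$, outputs $B_i$ and transmission cost $\gamma$ is

$$C_n^{FB}=\sup\Big\{\sum_{i=1}^n I(A^i;B_i|B^{i-1})\;:\;\sum_{i=1}^n\mathbb E\,\gamma(A_i,B_{i-M}^{i-1})\le n\kappa\Big\}.\tag{1}$$

For Gaussian linear channel models with quadratic $\gamma$, it is shown in [1, Theorems IV.1, IV.2] that nothing is lost by restricting (1) to inputs of the form

$$A_i=g_i(B^{i-1})+Z_i,\qquad Z_1,\dots,Z_n\ \text{independent of each other and of the noise}.\tag{2}$$

The law $g_i$ steers the output, and the innovation $Z_i$ carries the information. The receiver can subtract $g_i$, so the code designer faces a memoryless channel that needs no feedback.

For a general cost, the spread of the optimal input may also have to depend on the past, which (2) forbids. The question studied here is how much rate this can cost.

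### A. Contributions

The following are obtained, under Assumptions II.1.

i) For every convex cost, the loss of (2) per channel use is at most $\Delta_q$ plus an explicit term that vanishes with the noise. The constant $\Delta_q$ does not depend on the cost, the memory, the output dimension or the unstable poles.

ii) For every $q$, there are channels and convex costs whose small noise loss is arbitrarily close to $\Delta_q$.

iii) No bound depending only on $q$ holds at all noise levels. Without convexity, no such bound holds even for small noise.

### B. Literature Review

Cover and Pombra [2] characterized Gaussian feedback capacity using inputs whose message-bearing part is correlated over time. The independence in (2) is the feature that [1] singles out as making explicit solutions possible. Chen and Gündüz [3] obtained the same decomposition for fully observed Linear-Quadratic-Gaussian systems. Rips and Sabag [4] gave a convex upper bound for partially observed systems, which is tight in the scalar case. These results all use quadratic costs. The author knows of no earlier bound on the loss of (2) that is valid for general convex costs.

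Several ideas used below are borrowed.

- The link between capacity at high Signal-to-Noise Ratio (SNR) and the volume of the set of admissible inputs goes back to Shannon [5]. Jog and Anantharam [6] developed it for a constraint with memory.
- For $q=1$, Lemma III.2 reduces to the inequality $\max_t tF(t)\ge e^{-1}\int_0^\infty F$ for decreasing log-concave $F$, which is familiar in auction theory [7]. The same factor $e$ per coordinate appears for boxes inscribed in convex corners in Kahn and Kim [8].
- Zonoids inscribed in a single convex body are used by Ball [9], and the averaging of random convex sets follows Vitale [10].
- Lemma III.1 is an entropy form of the Busemann–Petty centroid inequality. It belongs to the theory of Lutwak, Yang and Zhang [11] and is not claimed as new.

### C. Discussion of Methodology and Main Results

Let $\Lambda(\sigma)$ be the loss of (2) per channel use at noise level $\sigma$. Theorems IV.1 and V.1 together give

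$$\sup\ \limsup_{\sigma\to0}\Lambda(\sigma)=\Delta_q,\tag{3}$$

where the supremum is over all channels with $q$ inputs, costs and budgets that satisfy Assumptions II.1. In particular,

$$\Delta_1=1,\qquad \Delta_2=2+\log\frac{\pi^2}{8}\approx2.21,\qquad \Delta_q=\frac q2\log\frac{\pi q}{2}+O(\log q).$$

Without noise, the admissible input sequences form a convex body, and (2) maps a product set into that body by a volume-preserving triangular map. Section III determines the fraction of the body that can always be filled in this way, to exponential order. Sections IV and V carry the two halves of that result over to noisy channels.

In [1], the control law is moreover linear and is computed without reference to the innovations. Only the decomposition (2) is required here. The lower bound therefore applies to the stricter notion as well, while the upper bound does not assert these further properties.

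## II. Gaussian Linear Channel Models with Convex Costs & Separated Strategies

Logarithms are natural, $h$ is differential entropy, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_r$ is the $L^r$ norm, and $\omega_0=1$. A convex body is a compact convex set with nonempty interior. Every sequence is zero at times $i\le0$, and $\underline B_i=B_{i-M}^{i-1}$, with the same convention for other sequences. The classical inequalities used are stated in Appendix C.

The channel is

$$B_i=C\underline B_i+DA_i+\sigma V_i,\qquad B_i\in\mathbb R^p,\quad A_i\in\mathbb R^q,\quad \sigma>0.\tag{4}$$

**Assumptions II.1** (Channel and cost)

(i) $V_i\sim N(0,K_V)$ with $K_V\succ0$, and $V_i$ is independent of $(A^i,V^{i-1})$.

(ii) $D$ has rank $q$, and for some matrix $\Gamma$ the recursion $b_i=(C+D\Gamma)\underline b_i$ is exponentially stable.

(iii) The cost $\gamma:\mathbb R^q\times\mathbb R^{Mp}\to[0,\infty)$ is convex and has at most polynomial growth. Also $\gamma(0,0)=0$, and $\gamma(a,0)\to\infty$ as $|a|\to\infty$. The budget $\kappa$ is positive.

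**Definition II.1** (Separated strategies and their loss)

A strategy is *admissible* if it meets the constraint in (1). It is *separated* if it has the form (2), with arbitrary Borel maps $g_i$ and arbitrary, possibly different, laws for the $Z_i$. Let $C_n^{sep}$ be the supremum (1) over separated strategies, and put

$$\Lambda(\sigma)=\limsup_{n\to\infty}\tfrac1n\big(C_n^{FB}-C_n^{sep}\big).$$

Split the noise by setting

$$N_i=(D^TK_V^{-1}D)^{-1}D^TK_V^{-1}V_i,\qquad V_i^\perp=V_i-DN_i,\qquad Y_i=A_i+\sigma N_i.$$

The vectors $N_i$ and $V_i^\perp$ are uncorrelated, hence independent. Given $B^{i-1}$, the output $B_i$ and the pair $(Y_i,V_i^\perp)$ determine each other. Therefore

$$I(A^i;B_i|B^{i-1})=h(Y_i|B^{i-1})-h_\sigma,\qquad h_\sigma=h(\sigma N_1).\tag{5}$$

For a separated strategy, $h(Y_i|B^{i-1})=h(Z_i+\sigma N_i)$.

To measure the noise against the budget, define

$$F_i=(C+D\Gamma)\underline F_i+V_i,\qquad G_i=(C+D\Gamma)\underline G_i+V_i^\perp,$$

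$$\eta_i=(\Gamma\underline F_i,\ \underline F_i),\qquad \xi_i=(N_i-\Gamma\underline G_i,\ -\underline G_i).$$

Fix any $\sigma_0>0$ such that

$$\mathbb E\gamma(\sigma_0\eta_i)\le\kappa\quad\text{and}\quad\mathbb E\gamma(\sigma_0\xi_i)\le\kappa\qquad\text{for all }i.\tag{6}$$

Such a number exists. The Gaussian vectors $\eta_i,\xi_i$ have uniformly bounded covariances, so their expected costs are uniformly bounded, and $\gamma(\lambda x)\le\lambda\gamma(x)$ for $0\le\lambda\le1$.

## III. Realization of Convex Constraints by Sheared Products

A *sheared product with factors* $S_1,\dots,S_n\subset\mathbb R^q$ is a set

$$\big\{\big(u_1+z_1,\ u_2(z_1)+z_2,\ \dots,\ u_n(z^{n-1})+z_n\big)\;:\;z_i\in S_i\big\},$$

where the $S_i$ are convex bodies and the $u_i$ are Borel maps. Define a norm on $(\mathbb R^q)^n$, and its unit ball, by

$$\rho_n(x)=\max_{|\theta|=1}\frac1n\sum_{j=1}^n|\langle x_j,\theta\rangle|,\qquad \mathcal T_n=\{\rho_n\le1\}.$$

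**Theorem III.1** (Sheared products in convex bodies)

(a) Every convex body $\mathcal K\subset(\mathbb R^q)^n$ contains a sheared product with

$$\prod_{i=1}^n\operatorname{vol}S_i\ \ge\ e^{-n\Delta_q}\operatorname{vol}\mathcal K.$$

(b) The constant $\Delta_q$ cannot be decreased. Every sheared product in $\mathcal T_n$ has $\prod_i\operatorname{vol}S_i\le\omega_q^n$, whereas

$$\liminf_{n\to\infty}\tfrac1n\log\operatorname{vol}\mathcal T_n\ \ge\ \log\omega_q+\Delta_q.\tag{7}$$

The proof uses two lemmas. For a bounded random vector $W\in\mathbb R^q$ with a density, its *zonoid* is the origin-symmetric convex body with support function $\theta\mapsto\mathbb E|\langle W,\theta\rangle|$.

**Lemma III.1** (Entropy and zonoids)

If $S$ is the zonoid of $W$, then $h(W)\le\log\operatorname{vol}S+\Delta_q$.

*Proof.* For $q=1$ this is the bound $h(W)\le\log(2e\,\mathbb E|W|)$.

For $q\ge2$, let $\mu_S$, $\|\cdot\|_S$ and $\Pi^*S$ be as in Appendix C. By Fubini's theorem and (17),

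$$\mathbb E\|W\|_S=\tfrac12\int\mathbb E|\langle W,\theta\rangle|\,d\mu_S(\theta)=q\lambda,\qquad\lambda=\tfrac12\operatorname{vol}S.$$

Comparison with the probability density $e^{-\|w\|_S/\lambda}/(q!\,\lambda^q\operatorname{vol}\Pi^*S)$ gives

$$h(W)\le q+\log\big(q!\,2^{-q}(\operatorname{vol}S)^q\operatorname{vol}\Pi^*S\big).$$

Now apply Petty's inequality (18). ∎

Let $\mathcal K\subset\mathbb R^d\times\mathbb R^q$ be a convex body, with fibers $\mathcal K_x=\{y:(x,y)\in\mathcal K\}$. For a nonempty compact convex $S\subset\mathbb R^q$, put

$$\mathcal K[S]=\{x\in\mathbb R^d:\ \mathcal K_x\text{ contains a translate of }S\}.$$

This set is compact and convex. The case $d=0$ is allowed, with the one-point space $\mathbb R^0$ having volume 1.

**Lemma III.2** (One shape fits many fibers)

There is a convex body $S\subset\mathbb R^q$ with

$$\operatorname{vol}\mathcal K[S]\cdot\operatorname{vol}S\ \ge\ e^{-\Delta_q}\operatorname{vol}\mathcal K.$$

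*Proof.* Write $\Phi(S)=\operatorname{vol}\mathcal K[S]$. Convexity of $\mathcal K$ gives $\frac1k\sum_j\mathcal K[S_j]\subseteq\mathcal K[\frac1k\sum_jS_j]$. By the Brunn–Minkowski inequality,

$$\log\Phi\Big(\frac1k\sum_{j=1}^kS_j\Big)\ \ge\ \frac1k\sum_{j=1}^k\log\Phi(S_j).\tag{8}$$

Consider first segments, and let $f(w)=\Phi([-w,w])$. This function is bounded and has bounded support. A translate of $[-w,w]$ lies in $\mathcal K_x$ exactly when $w\in\frac12(\mathcal K_x-\mathcal K_x)$. Hence, by Fubini and Brunn–Minkowski,

$$J:=\int f(w)\,dw=\int\operatorname{vol}\big(\tfrac12(\mathcal K_x-\mathcal K_x)\big)\,dx\ \ge\ \operatorname{vol}\mathcal K.$$

Let $W$ have density $f/J$, and let $S$ be its zonoid. The variable $\log f(W)$ is integrable, and $\mathbb E\log f(W)=\log J-h(W)$.

Take independent copies $W_1,W_2,\dots$ of $W$, and put $S^{(k)}=\frac1k\sum_{j\le k}[-W_j,W_j]$. The support functions of these sets share a Lipschitz constant. By the law of large numbers, they almost surely converge to that of $S$, uniformly on the sphere. So for each $\lambda\in(0,1)$, eventually $\lambda S\subseteq S^{(k)}$. Since $\Phi$ decreases under inclusion, (8) gives

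$$\log\Phi(\lambda S)\ \ge\ \lim_{k\to\infty}\frac1k\sum_{j\le k}\log f(W_j)=\log J-h(W).$$

By compactness, $\mathcal K[\lambda S]$ decreases to $\mathcal K[S]$ as $\lambda\uparrow1$. Thus $\log\Phi(S)\ge\log\operatorname{vol}\mathcal K-h(W)$, and Lemma III.1 finishes the proof. ∎

*Proof of Theorem III.1.* (a) Put $\mathcal K^{(n)}=\mathcal K$. For $i=n,\dots,1$, apply Lemma III.2 to the last block of $\mathcal K^{(i)}\subset(\mathbb R^q)^i$ to obtain $S_i$, and put $\mathcal K^{(i-1)}=\mathcal K^{(i)}[S_i]$. Each of these sets has positive volume, so it is again a convex body. Multiplying the $n$ inequalities gives the volume bound.

For $x\in\mathcal K^{(i-1)}$, let $c_i(x)$ be the vector $u$ of least norm with $u+S_i\subseteq\mathcal K^{(i)}_x$. This map is Borel, because the admissible pairs $(x,u)$ form a compact convex set. For any $z_i\in S_i$, the recursion $x_i=c_i(x^{i-1})+z_i$ keeps $x^i$ in $\mathcal K^{(i)}$. It therefore defines a sheared product inside $\mathcal K$.

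(b) Take a sheared product in $\mathcal T_n$ and a unit vector $\theta$. The $z_i$ can be chosen in turn so that $|\langle u_i+z_i,\theta\rangle|$ is at least half the width of $S_i$ in direction $\theta$. Hence $\bar S=\frac1n\sum_iS_i$ has width at most 2 in every direction, and $\frac12(\bar S-\bar S)$ lies in the unit ball. Two applications of Brunn–Minkowski give

$$\prod_i(\operatorname{vol}S_i)^{1/n}\le\operatorname{vol}\bar S\le\omega_q.$$

For (7), let $X_1,X_2,\dots$ be independent with density

$$\frac{e^{-|x|/\lambda}}{q!\,\omega_q\lambda^q},\qquad\lambda=\frac{\omega_q}{2\omega_{q-1}}.$$

Then $\mathbb E|X_1|=q\lambda$ and $h(X_1)=\log\omega_q+\Delta_q$. A coordinate of a uniform unit vector has mean absolute value $2\omega_{q-1}/(q\omega_q)$, so $\mathbb E|\langle X_1,\theta\rangle|=1$ for every unit $\theta$.

The averages $\frac1n\sum_j|\langle X_j,\theta\rangle|$ are Lipschitz in $\theta$ with constant $\frac1n\sum_j|X_j|$, so $\rho_n(X^n)\to1$ almost surely. Fix $\delta>0$. With probability tending to one, $X^n$ lies in $(1+\delta)\mathcal T_n$ at a point where its density is at most $e^{-n(h(X_1)-\delta)}$. Thus, for large $n$,

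$$(1+\delta)^{nq}\operatorname{vol}\mathcal T_n\ge\tfrac12e^{n(h(X_1)-\delta)}.$$

Letting $\delta\to0$ gives (7). ∎

## IV. Upper Bound on the Loss of Separated Strategies

**Theorem IV.1** (Approximate separation for convex costs)

Suppose Assumptions II.1 hold, and let $t=\sigma/\sigma_0<1$, with $\sigma_0$ as in (6). Then for every $n$,

$$C_n^{FB}-C_n^{sep}\ \le\ n\Delta_q+nq\log\frac{1+t}{1-t}+q+1+\log(n+1).$$

In particular,

$$\Lambda(\sigma)\le\Delta_q+q\log\frac{\sigma_0+\sigma}{\sigma_0-\sigma}.$$

The bound is met by a separated strategy in which each $Z_i$ is uniform on a convex body.

*Proof.* See Appendix A. ∎

**Remark IV.1** (High power)

If $\gamma$ is positively homogeneous of degree $r$, then $\sigma_0$ can be taken proportional to $\kappa^{1/r}$. At any fixed noise level, the loss is then at most $\Delta_q+O(\kappa^{-1/r})$ as $\kappa\to\infty$.

## V. Lower Bounds on the Loss of Separated Strategies

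### A. Optimality of the Constant

Theorem III.1(b) concerns bounded innovations and a constraint that holds on every trajectory. The next theorem reaches the same constant for an average constraint and arbitrary innovation laws.

**Theorem V.1** (Matching lower bound)

For every $q\ge1$ and $\varepsilon>0$, there are a stable channel (4) with $M=1$ and a cost that is a power of a norm, satisfying Assumptions II.1 with $\kappa=1$, such that for all sufficiently small $\sigma$,

$$\liminf_{n\to\infty}\tfrac1nC_n^{FB}-\limsup_{n\to\infty}\tfrac1nC_n^{sep}\ \ge\ \Delta_q-\varepsilon.$$

The output dimension and the power of the norm depend on $q$ and $\varepsilon$.

*Proof.* See Appendix B. ∎

**Remark V.1** (The role of independence)

The input that beats all separated strategies in Appendix B is correlated over time and uses no feedback. Thus $\Delta_q$ is the price of insisting on independent innovations, even when the control law may be arbitrary.

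### B. The Role of Small Noise & Convexity

Superscripts in parentheses denote components, and $L\ge1$ is a parameter.

**Example V.1** (Convex cost at a fixed noise level)

Let $p=2$, $q=M=\sigma=1$, $C=0$, $D=(1,0)^T$ and $K_V=I$. Take

$$\gamma(a,b)=\big(a^2/L^2-b^{(2)}\big)_+,\qquad\kappa=\mathbb E(-V_1^{(2)})_+.$$

Assumptions II.1 hold. Send a fresh uniform symbol from $[-L,L]$ when $B_{i-1}^{(2)}\ge1$, and send zero otherwise. The cost at time $i$ is $(-B_{i-1}^{(2)})_+$, so this strategy is admissible. By (5),

$$\liminf_n\tfrac1nC_n^{FB}\ \ge\ \mathbb P\{V_1^{(2)}\ge1\}\,\log\frac{2L}{\sqrt{2\pi e}}.$$

On the other hand, $\gamma(a,b)\ge(-b^{(2)})_++(a^2/L^2)\mathbf 1\{b^{(2)}\le0\}$. An admissible separated strategy therefore satisfies

$$(n-1)\kappa+\frac1{2L^2}\sum_i\operatorname{Var}Z_i\le n\kappa.$$

Its directed information is at most $\frac12\sum_i\operatorname{Var}Z_i\le L^2\kappa$, for every $n$. Separated strategies have rate zero, while the unrestricted rate tends to infinity with $L$.

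**Example V.2** (Nonconvex cost with small noise)

Let $p=q=2$, $M=1$, $C=0$, $D=K_V=I$ and $\sigma\le1/L$. Take

$$\gamma(a,b)=(a^{(2)}b^{(1)})^2+|a|^2/L^2,\qquad\kappa=4.$$

Let the pairs $(A_{i-1}^{(1)},A_i^{(2)})$, $2\le i\le n$, be independent and uniform on $\{|x|,|y|\le L,\ |xy|\le1\}$, a set of area $4+8\log L$. Set the two remaining components to zero. The expected cost per step is at most $3+\sigma^2L^2\le4$, so

$$\liminf_n\tfrac1nC_n^{FB}\ge\log(4+8\log L)-h_\sigma.$$

For an admissible separated strategy, let $\alpha_i,\beta_i$ be the variances of the two components of $Z_i+\sigma V_i$. Successive conditioning gives

$$\sum_{i=2}^n\alpha_{i-1}\beta_i\le\sum_{i=2}^n\mathbb E\big(B_{i-1}^{(1)}B_i^{(2)}\big)^2\le\sum_{i=1}^n\mathbb E\gamma(A_i,B_{i-1})+n\sigma^4\le5n.$$

Also $\beta_1,\alpha_n\le4nL^2+1$. The Gaussian entropy bound and Jensen's inequality yield

$$\limsup_n\tfrac1nC_n^{sep}\le\log(2\pi e\sqrt5)-h_\sigma.$$

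Hence $\Lambda(\sigma)\ge\log\frac{4+8\log L}{2\pi e\sqrt5}$ for every $\sigma\le1/L$.

## VI. Relation Between the Bounds and Coding Theorems

No feedback code of average cost $\kappa$ achieves a rate above $\liminf_n\frac1nC_n^{FB}$ [1, Theorem VI.1(a)]. In the other direction, the following holds.

**Corollary VI.1** (Separated codes)

Under the hypotheses of Theorem IV.1, let $\kappa'>\kappa$ and

$$0<R<\liminf_n\tfrac1nC_n^{FB}-\Delta_q-q\log\frac{1+t}{1-t}.$$

Then $R$ is achievable at average cost at most $\kappa'$ by encoders $A_i=g_i(B^{i-1})+z_i(w)$, whose codewords $z^n(w)$ depend only on the message $w$.

*Proof.* Use the strategy of Appendix A, and draw the codewords independently from the law of $Z^n$. The receiver computes $Y_i-g_i(B^{i-1})=Z_i+\sigma N_i$, whose density is at most $1/\operatorname{vol}((1-t)S_i)$. If $\varphi$ is the density of $\sigma N_1$, the information density is therefore at least

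$$\sum_i\log\operatorname{vol}((1-t)S_i)+\sum_i\log\varphi(\sigma N_i).$$

By (9), (10) and the law of large numbers, for some $\delta>0$ this exceeds $n(R+\delta)$ with probability tending to one. So the ensemble error probability under threshold decoding tends to zero.

By Markov's inequality, a fraction at least $1-\kappa/\kappa'$ of the codebooks have average cost at most $\kappa'$. Some sequence of codebooks therefore has both properties. ∎

## VII. Conclusion

The decomposition into a control law and independent innovations is lossless for quadratic costs. For convex costs satisfying Assumptions II.1, its worst-case loss in the small noise limit is exactly $\Delta_q$. With one input this is one nat, whatever the memory or instability of the channel. With many inputs, the worst-case loss per input grows like $\frac12\log q$. The worst case when the output dimension and the memory are also fixed is not determined here.

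## Appendix

### A. Proof of Theorem IV.1

*Step 1: the noiseless constraint set.* For $x\in(\mathbb R^q)^n$, define

$$b_i(x)=C\underline b_i(x)+Dx_i,\qquad\phi(x)=\sum_{i=1}^n\gamma(x_i,\underline b_i(x)),\qquad\mathcal K=\{\phi\le n\kappa\}.$$

The function $\phi$ is convex and nonnegative, with $\phi(0)=0$. If $x_i$ is the first nonzero block of $x$, then $\phi(\lambda x)\ge\gamma(\lambda x_i,0)\to\infty$ as $\lambda\to\infty$. So the sublevel sets of $\phi$ contain no ray from the origin, and are bounded. Hence $\mathcal K$ is a convex body, and $\phi$ grows at least linearly at infinity.

*Step 2: an upper bound on $C_n^{FB}$.* Take any admissible strategy and put

$$\tilde A_i=Y_i-\sigma\Gamma\underline G_i,\qquad\tilde B_i=B_i-\sigma G_i.$$

Substitution in (4) gives $\tilde B_i=C\underline{\tilde B}_i+D\tilde A_i$, so $\tilde B_i=b_i(\tilde A^n)$. For $X=\tilde A^n/(1+t)$,

$$(X_i,\underline b_i(X))=\frac1{1+t}(A_i,\underline B_i)+\frac t{1+t}\,\sigma_0\xi_i.$$

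By convexity and (6), $\mathbb E\phi(X)\le n\kappa$. In particular $\mathbb E|X|<\infty$, so the entropies below are finite.

Both $\tilde A^{i-1}$ and $\underline G_i$ are functions of $B^{i-1}$. Therefore

$$\sum_ih(Y_i|B^{i-1})=\sum_ih(\tilde A_i|B^{i-1})\le h(\tilde A^n)=h(X)+nq\log(1+t).$$

To bound $h(X)$, let $v(y)=\operatorname{vol}\{\phi\le y\}$. The function $\log v$ is nondecreasing, and it is concave by Brunn–Minkowski. Since $\phi(\lambda x)\le\lambda\phi(x)$ for $0\le\lambda\le1$,

$$v((n+1)\kappa)\le(1+1/n)^{nq}\,v(n\kappa)\le e^q\operatorname{vol}\mathcal K.$$

The positive integer $Q=\lfloor\phi(X)/\kappa\rfloor+1$ has mean at most $n+1$, so its entropy satisfies $H(Q)\le1+\log(n+1)$. Given $Q$, the vector $X$ lies in a set of volume $v(\kappa Q)$. Hence

$$h(X)\le H(Q)+\mathbb E\log v(\kappa Q)\le\log\operatorname{vol}\mathcal K+q+1+\log(n+1).$$

By (5),

$$C_n^{FB}\le\log\operatorname{vol}\mathcal K-nh_\sigma+nq\log(1+t)+q+1+\log(n+1).\tag{9}$$

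*Step 3: an admissible strategy.* Apply Theorem III.1(a) to $\mathcal K$, obtaining $S_i$ and $u_i$. Let $Z_i'$ be uniform on $S_i$, independent of each other and of the noise. Put

$$Z_i=(1-t)Z_i',\qquad X_i'=u_i(Z_1',\dots,Z_{i-1}')+Z_i'.$$

Then $X'\in\mathcal K$ always, and

$$\sum_ih(Z_i)=\sum_i\log\operatorname{vol}((1-t)S_i)\ge\log\operatorname{vol}\mathcal K-n\Delta_q+nq\log(1-t).\tag{10}$$

The input $\bar A_i=(1-t)X_i'+\sigma\Gamma\underline F_i$ produces the output $\bar B_i=(1-t)b_i(X')+\sigma F_i$. Thus

$$(\bar A_i,\underline{\bar B}_i)=(1-t)\,(X_i',\underline b_i(X'))+t\,\sigma_0\eta_i.$$

By convexity and (6), its total expected cost is at most $n\kappa$. It has the form $\bar A_i=\bar U_i+Z_i$, where $\bar U_i$ is an integrable function of $(Z^{i-1},V^{i-1})$.

*Step 4: making the control a function of past outputs.* Put

$$W_i=DZ_i+\sigma V_i,\qquad U_i=\mathbb E[\bar U_i\,|\,W^{i-1}],\qquad A_i=U_i+Z_i.$$

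The outputs of the two strategies satisfy

$$B_i=C\underline B_i+DU_i+W_i,\qquad\bar B_i=C\underline{\bar B}_i+D\bar U_i+W_i.$$

By induction on the first equation, $W^i$ is a function of $B^i$. Hence $U_i=g_i(B^{i-1})$, and the new strategy is separated.

The pairs $(Z_j,V_j)$ are independent over time, so $U_j=\mathbb E[\bar U_j|W^{i-1},Z_i]$ for all $j\le i$. By linearity,

$$(A_i,\underline B_i)=\mathbb E\big[(\bar A_i,\underline{\bar B}_i)\,\big|\,W^{i-1},Z_i\big].$$

By Jensen's inequality, the new strategy is admissible. Finally, (5) gives

$$C_n^{sep}\ge\sum_ih(Z_i+\sigma N_i)-nh_\sigma\ge\sum_ih(Z_i)-nh_\sigma.$$

Together with (9) and (10), this proves the theorem. ∎

### B. Proof of Theorem V.1

The following lemma replaces the width argument of Theorem III.1(b). Here $d\theta$ is the uniform probability measure on the unit sphere.

**Lemma B.1** (Entropy and directional moments)

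Let $s\ge\max\{q,2\}$, and let $W\in\mathbb R^q$ have a density and a finite $s$-th moment. Put $\nu(\theta)=\min_{u\in\mathbb R}\|\langle W,\theta\rangle-u\|_s$. Then

$$h(W)\le\log\omega_q+q\int\log\nu(\theta)\,d\theta+\delta_s,$$

where $\delta_s$ depends only on $q$ and $s$, and $\delta_s\to0$ as $s\to\infty$.

*Proof.* The function $\nu$ is a norm. Let $T$ be the polar body of $\{\nu\le1\}$. By polar coordinates and Jensen's inequality,

$$\operatorname{vol}\{\nu\le1\}=\omega_q\int\nu^{-q}\,d\theta\ge\omega_q\exp\Big(-q\int\log\nu\,d\theta\Big).$$

The Blaschke–Santaló inequality then gives

$$\log\operatorname{vol}T\le\log\omega_q+q\int\log\nu\,d\theta.\tag{11}$$

Choose a $(1/s)$-net $\{\theta_k\}$ of $\{\nu=1\}$ in the norm $\nu$, with at most $(3s)^q$ points. Let $u_k$ attain the minimum that defines $\nu(\theta_k)$, and put

$$\psi(w)=\max_k|\langle w,\theta_k\rangle-u_k|.$$

Then $\mathbb E\psi(W)^s\le(3s)^q$.

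If $\psi(w),\psi(w')\le y$, then $x=(w-w')/2$ satisfies $|\langle x,\theta_k\rangle|\le y$ for all $k$. By the net property, $x\in\frac y{1-1/s}T$. Brunn–Minkowski now gives

$$\operatorname{vol}\{\psi\le y\}\le\tau y^q,\qquad\tau=(1-1/s)^{-q}\operatorname{vol}T.$$

For $\beta>0$, since $q/s\le1$,

$$\int e^{-\beta\psi(w)^s}dw=\int_0^\infty\operatorname{vol}\{\beta\psi^s\le y\}\,e^{-y}dy\le\tau\beta^{-q/s}\int_0^\infty y^{q/s}e^{-y}dy\le\tau\beta^{-q/s}.$$

Comparison with the density proportional to $e^{-\beta\psi^s}$ gives

$$h(W)\le\log\tau-\tfrac qs\log\beta+\beta(3s)^q.$$

Take $\beta=s^{-1}(3s)^{-q}$ and use (11). The claim follows with

$$\delta_s=-q\log(1-1/s)+\tfrac qs\log\big(s(3s)^q\big)+\tfrac1s.\qquad∎$$

*Step 1: the channel and the cost.* By (7), choose $k$ such that

$$\tfrac1k\log\operatorname{vol}\mathcal T_k\ge\log\omega_q+\Delta_q-\varepsilon/4.$$

Choose integers $l\ge2$ and $s\ge\max\{q,2\}$ with $q\log(1+2/l)\le\varepsilon/4$ and $\delta_s\le\varepsilon/4$. Put $m=kl$ and $r=ms$.

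The channel is a noisy shift register with $m-1$ blocks in $\mathbb R^q$ and $K_V=I$:

$$B_i^{(1)}=A_i+\sigma V_i^{(1)},\qquad B_i^{(j)}=B_{i-1}^{(j-1)}+\sigma V_i^{(j)},\quad2\le j\le m-1.$$

The cost is $\gamma(a,b)=\rho_m(a,b^{(1)},\dots,b^{(m-1)})^r$, and $\kappa=1$. The matrix $C$ is nilpotent, so Assumptions II.1 hold with $\Gamma=0$. Here $N_i=V_i^{(1)}$ and $Y_i=B_i^{(1)}$.

Write $c_i=\mathbb E\gamma(A_i,B_{i-1})$ and $v=m\|\,|N_1|\,\|_r$. Compare $(A_i,B_{i-1})$ with $(A_i,\dots,A_{i-m+1})$, or with $(Y_i,\dots,Y_{i-m+1})$. In either case, corresponding blocks differ by $\sigma$ times a sum of at most $m$ standard Gaussian vectors. The norm $\rho_m$ is symmetric in its blocks and satisfies $\rho_m(x)\le\frac1m\sum_j|x_j|$. Hence

$$c_i^{1/r}\le\|\rho_m(A_{i-m+1}^i)\|_r+\sigma v,\qquad\|\rho_m(Y_{i-m+1}^i)\|_r\le c_i^{1/r}+\sigma v.\tag{12}$$

From now on, let $\sigma v\le1/(l+2)$.

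*Step 2: a lower bound on $C_n^{FB}$.* Let the input consist of independent runs of $k$ symbols, each run uniform on $\frac l{l+2}\mathcal T_k$ and independent of the noise. Any $m$ consecutive symbols meet at most $l+1$ runs, so

$$\rho_m(A_{i-m+1}^i)\le\frac{l+1}l\cdot\frac l{l+2}=\frac{l+1}{l+2}.$$

By (12), this input is admissible. Since $Y^n$ is independent of $(V_i^\perp)_{i\le n}$, it satisfies $\sum_ih(Y_i|B^{i-1})=h(Y^n)\ge h(A^n)$. Therefore

$$\liminf_n\tfrac1nC_n^{FB}\ge\tfrac1k\log\operatorname{vol}\mathcal T_k-q\log(1+2/l)-h_\sigma\ge\log\omega_q+\Delta_q-\tfrac\varepsilon2-h_\sigma.\tag{13}$$

*Step 3: an upper bound on $C_n^{sep}$.* Take an admissible separated strategy. Then $Y_j=g_j(B^{j-1})+W_j$, where $W_j=Z_j+\sigma N_j$ is independent of $B^{j-1}$.

Since $|A_j|\le m\,\rho_m(A_j,B_{j-1})$ and $c_j\le n$, we have $\|\,|A_j|\,\|_r\le mn^{1/r}$. So $Y_j$ has a finite $r$-th moment, and by independence and Fubini's theorem so does $W_j$. Moreover, uniformly in $j$ and in the strategy,

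$$h(W_j)=h(Y_j|B^{j-1})\le h(Y_j)\le O(\log n).\tag{14}$$

Let $\nu_j$ be the norm that Lemma B.1 associates with $W_j$. For $m\le i\le n$ and a unit vector $\theta$, the inequality of arithmetic and geometric means gives

$$\rho_m(Y_{i-m+1}^i)^r\ge\prod_{j=i-m+1}^i|\langle Y_j,\theta\rangle|^s.$$

Whatever the control law, $\mathbb E\big[|\langle Y_j,\theta\rangle|^s\,\big|\,B^{j-1}\big]\ge\nu_j(\theta)^s$. Conditioning successively, starting from the last factor, and then using (12) gives

$$\frac1m\sum_{j=i-m+1}^i\log\nu_j(\theta)\le\log\big(c_i^{1/r}+\sigma v\big).$$

Integrate over $\theta$ and apply Lemma B.1:

$$\frac1m\sum_{j=i-m+1}^ih(W_j)\le\log\omega_q+\delta_s+q\log\big(c_i^{1/r}+\sigma v\big).\tag{15}$$

Sum (15) over $m\le i\le n$. All but at most $2m$ of the terms $h(W_j)$ receive total weight one, and the others receive weights in $[0,1]$. By (14), completing those weights adds at most $O(\log n)$.

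The function $c\mapsto\log(c^{1/r}+\sigma v)$ is increasing and concave, and $\sum_ic_i\le n$. Hence

$$\limsup_n\tfrac1nC_n^{sep}\le\log\omega_q+\delta_s+q\log(1+\sigma v)-h_\sigma\le\log\omega_q+\tfrac\varepsilon2-h_\sigma.\tag{16}$$

Subtracting (16) from (13) proves the theorem. ∎

### C. Classical Inequalities of Convex Geometry

The following can be found in [12].

*Brunn–Minkowski inequality.* For nonempty compact sets $S_j$ and weights $\lambda_j>0$ with sum one,

$$\operatorname{vol}\Big(\sum_j\lambda_jS_j\Big)\ge\prod_j(\operatorname{vol}S_j)^{\lambda_j}.$$

In particular, $\operatorname{vol}\big(\frac12(S-S)\big)\ge\operatorname{vol}S$.

*Blaschke–Santaló inequality.* An origin-symmetric convex body $T\subset\mathbb R^q$ and its polar $T^\circ$ satisfy $\operatorname{vol}T\cdot\operatorname{vol}T^\circ\le\omega_q^2$.

*Petty's projection inequality* [13]. Let $S\subset\mathbb R^q$, $q\ge2$, be a convex body with surface area measure $\mu_S$ on the unit sphere. This measure satisfies

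$$\int\max_{x\in S}\langle x,\theta\rangle\,d\mu_S(\theta)=q\operatorname{vol}S.\tag{17}$$

The polar projection body $\Pi^*S$ is the unit ball of the norm $\|w\|_S=\frac12\int|\langle w,\theta\rangle|\,d\mu_S(\theta)$. Petty's inequality states that

$$(\operatorname{vol}S)^{q-1}\operatorname{vol}\Pi^*S\le(\omega_q/\omega_{q-1})^q.\tag{18}$$

## References

[1] C. D. Charalambous, C. Kourtellaris and S. Loyka, "Capacity achieving distributions & information lossless randomized strategies for feedback channels with memory: The LQG theory of directed information-Part II," arXiv:1604.01056, 2016. Theorem numbers refer to this version. See also *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[2] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 37–43, 1989.

[3] G. Chen and D. Gündüz, "Implicit communication in linear quadratic Gaussian control systems," arXiv:2509.16146, 2025.

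[4] A. Rips and O. Sabag, "Communication over LQG control systems: A convex optimization approach to capacity," arXiv:2509.17002, 2025.

[5] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[6] V. Jog and V. Anantharam, "A geometric analysis of the AWGN channel with a (σ,ρ)-power constraint," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] P. Dhangwatnotai, T. Roughgarden and Q. Yan, "Revenue maximization with a single sample," *Games Econ. Behav.*, vol. 91, 2015.

[8] J. Kahn and J. H. Kim, "Entropy and sorting," *J. Comput. Syst. Sci.*, vol. 51, 1995.

[9] K. Ball, "Shadows of convex bodies," *Trans. Amer. Math. Soc.*, vol. 327, 1991.

[10] R. A. Vitale, "The Brunn–Minkowski inequality for random sets," *J. Multivariate Anal.*, vol. 33, 1990.

[11] E. Lutwak, D. Yang and G. Zhang, "Moment-entropy inequalities," *Ann. Probab.*, vol. 32, 2004.

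[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[13] C. M. Petty, "Isoperimetric problems," in *Proc. Conf. Convexity and Combinatorial Geometry*, University of Oklahoma, 1971.
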